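# Boundedly Many Weighted ℓ₁ Minimizations Relax the Sharp RIC Bound by Exactly Order 1/√k

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $t\ge4/3$, the bound $\delta_{tk}<\delta_*:=\sqrt{(t-1)/t}$ on the Restricted Isometry Constant (RIC) is sharp for the recovery of all $k$-sparse vectors by $\ell_1$ minimization. Zhou, Xiu, Wang, Kong and Qi relaxed it for some matrices by using weights derived from the null space. We determine how far this approach can go uniformly over matrices. We allow arbitrary nonnegative weights chosen from the matrix, and even a list of them, of which only one has to succeed for each signal. For fixed $t\ge4/3$, large $k$ and **every** $L$, we construct a matrix with $\delta_{tk}\le\delta_*+C/\sqrt k$ for which every list of $L$ weight vectors misses some $k$-sparse signal. The order $1/\sqrt k$ is optimal: under $\delta_{tk}\le\delta_*+c/\sqrt k$, a list whose length depends only on $t$ and $k$ suffices. A constant gain is possible if the length may grow logarithmically with the number of columns. All results concern exact recovery without noise.

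**Keywords:** Compressed sensing, weighted $\ell_1$ minimization, restricted isometry constant, null space property, Ramsey theory.

## 1 Introduction

Weights are a standard way of improving $\ell_1$ minimization in compressed sensing. They usually express knowledge about the signal. Zhou et al. [14] proposed to derive them from the measurement matrix, and asked for other schemes that improve the known RIC bounds. This paper finds the limit of all schemes that take their weights from the matrix.

**(a) $\ell_1$ minimization and the sharp RIC bound.** Let $\Phi\in\mathbb R^{m\times n}$. Its RIC of order $s$ is the least $\delta_s$ such that
$$(1-\delta_s)\|x\|^2\le\|\Phi x\|^2\le(1+\delta_s)\|x\|^2$$
for all $s$-sparse $x$. We write $\delta_{tk}$ for $\delta_{\lceil tk\rceil}$. Cai and Zhang [6] proved for $t\ge 4/3$ that $\ell_1$ minimization recovers all $k$-sparse vectors if
$$\delta_{tk}<\delta_*:=\sqrt{(t-1)/t},$$
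and that no larger constant works for all $k$. For $t=2$ the counterexamples are due to Davies and Gribonval [7], who also showed the failure of standard iterative reweighting near this bound.

**(b) Weights chosen from the matrix.** For $\mathrm w\ge0$, let $\|z\|_{1,\mathrm w}=\sum_i\mathrm w_i|z_i|$. We say that $\mathrm w$ *recovers* $x$ if $x$ is the unique solution of
$$\min\ \|z\|_{1,\mathrm w},\qquad\text{s.t.}\qquad\Phi z=\Phi x.$$
The scheme of [14] puts a weight $\omega$ on one set of at most $k$ indices and the weight $1$ elsewhere. Its recovery condition is $\delta_{tk}<\sqrt{(t-1)/(t-1+\omega^2)}$ for $\gamma_\Phi\le\omega\le1$, where $\gamma_\Phi$ is determined by the null space. The gain thus depends on the matrix.

The examples in [6, 7] do not limit such schemes, because one suitable weight vector repairs them when $t>4/3$ (Example 2.2). The optimality results for the $\ell_1$ norm of Traonmilin, Gribonval and Vaiter [12, 13] concern regularizers chosen independently of $\Phi$. Kelner et al. [8, 9] study preconditioning and rescaling for Gaussian designs with ill-conditioned covariance, and show that rescaling can help greatly there.

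**(c) Lists of weights.** We give the decoder more freedom than a single weight vector. It may choose a list $\mathrm w^1,\dots,\mathrm w^L$ with full knowledge of $\Phi$ and unlimited computation. The list is *$k$-complete* if each $k$-sparse vector is recovered by at least one member. Equivalently, an oracle that knows the signal selects the weights from a menu of length $L$.

Let $\Delta(t,k)$ be the supremum of those $\delta$ for which some $L$ has the following property: every matrix with $\delta_{tk}\le\delta$, of any size, has a $k$-complete list of length at most $L$. Our main result (Theorems 3.6 and 4.4) is that, for $t\ge4/3$ and all large $k$,
$$\delta_*+\frac{c}{\sqrt k}\ \le\ \Delta(t,k)\ \le\ \delta_*+\frac{C}{\sqrt k},\tag{1}$$
where $c,C>0$ depend only on $t$. Hence no number of weight vectors depending only on $k$, however fast it grows, improves the constant $1/\sqrt2$ for $\delta_{2k}$.

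The list length must be independent of $n$ for this conclusion. For fixed $k$ and $\delta<0.7445$, a list of $O(\log n)$ weight vectors suffices under $\delta_{2k}\le\delta$ (Theorem 5.1). Our upper bound does not cover algorithms that compute unrestricted weights from the observations, such as the iterative method in [14].

The upper bound needs a matrix with a nearly extremal RIC that has a monochromatic bad null vector under every coloring of its columns with a prescribed number of colors. We build one from low-degree polynomials and apply the polynomial Hales–Jewett theorem [4]. The use of polynomials is inspired by the short code [2] and by Reed–Muller testing [5]. Weights of very different sizes are handled by Ruzsa's covering argument [11]. The lower bound in (1) refines the proof in [6].

Section 2 contains preliminaries. Section 3 gives the construction, and Section 4 proves the matching RIC bound. Section 5 treats lists of logarithmic length, and Section 6 concludes.

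## 2 Weighted Null Space Property

Let $\mathcal N$ be the null space of $\Phi$ and $[n]=\{1,\dots,n\}$. The vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. For a symmetric matrix $G$, put $G[z]=z^\top Gz$. We fix $t>1$ and write
$$s=\lceil tk\rceil,\qquad q=t-1,\qquad\nu=\frac{\delta_*}{1+\delta_*}<\frac12,\qquad\sigma=1-2\nu .$$
Then $\nu^2=q\sigma$ and $(1+\delta_*)\sigma=1-\delta_*$. In Sections 3 and 4, $k$ is large and the constants in $O(\cdot)$ depend only on $t$.

**Definition 2.1** *The matrix $\Phi$ has the $\mathrm w$-weighted null space property at $T$ if*
$$\|h_T\|_{1,\mathrm w}<\|h_{T^c}\|_{1,\mathrm w},\qquad\forall\ 0\ne h\in\mathcal N.\tag{2}$$

By the triangle inequality, (2) implies that $\mathrm w$ recovers every vector supported in $T$; see [10, 14].

**Example 2.2** Suppose that $\mathcal N$ is spanned by one vector $h$ with more than $2k$ nonzero entries, as in the classical counterexamples for $t>4/3$. Take $\mathrm w_i=1/|h_i|$ on the support of $h$ and $\mathrm w_i=1$ elsewhere. Then (2) holds whenever $|T|\le k$.

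We will use the polynomial Hales–Jewett theorem of Bergelson and Leibman [4, Theorem PHJ].

**Lemma 2.3** *For all positive integers $r,e,N$ there is a $d$ with the following property. For every $r$-coloring of the subsets of $[d]^e\times[N]$, there are a nonempty $a\subseteq[d]$ and a subset $U$ disjoint from $a^e\times[N]$ such that the sets $U\cup(a^e\times\{i\})$, $i\in[N]$, have the same color.*

## 3 A Limit on the RIC Bound

Throughout this section $t\ge4/3$.

### 3.1 Random Signs with One Linear Relation

We first realize the classical counterexample, approximately, as the covariance of a random sign vector. Write $\varphi_I=\prod_{i\in I}\varphi_i$.

**Lemma 3.1** *There are a partition $[N]=T\cup S$, a unit vector $h\in\mathbb R^N$ and a random vector $\varphi$ with support $Z\subseteq\{\pm1\}^N$ such that the following hold.*

*(i) $|T|\le k-2$, $\|h_T\|_1>\|h_S\|_1$, $\|h\|_\infty=O(k^{-1/2})$, and $\|h_I\|^2\le2\nu+O(k^{-1/2})$ whenever $|I|\le s$.*

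*(ii) $Z$ is orthogonal to $h$ and contains $(1,\dots,1)$.*

*(iii) $\mathbb E\varphi_i\varphi_j=-h_ih_j+O(k^{-2})$ for $i\ne j$. Every function $\varphi_I$ on $Z$ other than $1$ and the functions $\varphi_i\varphi_j$ has mean $O(k^{-3/2})$. Moreover, $\varphi_I\ne1$ if $1\le|I|\le8$.*

**Proof.** Let $\kappa=q/\nu=\delta_*/(1-\delta_*)\ge1$, and put $\alpha=4\lceil\kappa\sqrt k\rceil$ and $\beta=4\lceil\sqrt k\rceil$. Let $p=|T|$ be the even number in $\{k-3,k-2\}$. Let $p'=|S|$ be the largest even number with $\beta p'<\alpha p$. Take $h$ proportional to $\alpha\mathbf 1_T+\beta\mathbf 1_S$. Since $\alpha\ge\beta$, for $|I|\le s$ we have
$$\|h_I\|^2\le\frac{p\alpha^2+(s-p)\beta^2}{p\alpha^2+p'\beta^2}=\frac{\kappa^2+q}{\kappa^2+\kappa}+O(k^{-1/2})=2\nu+O(k^{-1/2}).$$
This proves (i).

Let $Y\in\{0,\pm1\}$ be symmetric with $\mathbb EY^2=(\beta^2/p+\alpha^2/p')^{-1}$. Given $Y$, choose $\varphi$ uniformly subject to $\sum_T\varphi_i=\beta Y$ and $\sum_S\varphi_i=-\alpha Y$. Then $\langle h,\varphi\rangle=0$.

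By symmetry, the covariance of $\varphi$ preserves the plane spanned by $\mathbf 1_T,\mathbf 1_S$. By the choice of $\mathbb EY^2$, it equals $I-hh^\top$ there. On the zero-sum vectors supported in $T$ it is a scalar, which is $1+O(1/k)$ by taking the trace of the $T$ block. The same holds for $S$. This gives the formula for $\mathbb E\varphi_i\varphi_j$.

The products $\varphi_T$ and $\varphi_S$ are constant because $4$ divides $\alpha$ and $\beta$. It therefore suffices to bound $\mathbb E\varphi_I$ when $|I\cap T|\le p/2$ and $|I\cap S|\le p'/2$. The mean vanishes for odd $|I|$. Since $\alpha,\beta=O(\sqrt k)$, Stirling's formula shows that each point of $Z$ has probability $O(k2^{-N})$. Parseval's identity gives $\sum_I(\mathbb E\varphi_I)^2=O(k)$. If $|I|\ge4$, permutations of $T$ and of $S$ produce at least a constant times $k^4$ sets with the same mean. Hence this mean is $O(k^{-3/2})$.

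Finally, fix $z\in Z$ and replace $\varphi_i,h_i$ by $z_i\varphi_i,z_ih_i$. This preserves the estimates and gives (ii) and $\varphi_T=\varphi_S=1$. The last claim of (iii) holds because the means in question tend to zero. □

### 3.2 A Group of Sign Functions

Let $\mathcal P_r$ be the space of polynomial functions $\mathbb F_2^d\to\mathbb F_2$ of degree at most $r$. Consider a complete binary tree of depth $e$ whose inner nodes carry independent uniform functions $\ell\in\mathcal P_1$. A point $a\in\mathbb F_2^d$ travels from the root to a leaf, taking the branch $\ell(a)$ at each node. The indicator of reaching a node of depth $i$ belongs to $\mathcal P_i$. Two distinct points reach the same leaf with probability $2^{-e}$.

A *functional* on $\mathcal P_r$ is a map $\Lambda(P)=\sum_aP(a)f(a)$, where $f$ takes values in some vector space over $\mathbb F_2$. Its *rank* is the least support size of an $f$ representing it.

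**Lemma 3.2** *For every $\varepsilon>0$ there are $j$ and $e_0$ such that the following holds for all $e\ge e_0$ and all $d$. If a functional $\Lambda$ on $\mathcal P_e$ has rank at least $j$, then with probability at least $1-\varepsilon$ it is nonzero on the indicators of at least three leaves.*

**Proof.** A functional $\Lambda$ on $\mathcal P_r$ and a uniform $\ell\in\mathcal P_1$ define two children on $\mathcal P_{r-1}$:
$$\Lambda_1(P)=\Lambda(\ell P),\qquad\Lambda_0(P)=\Lambda((1+\ell)P).$$
Their sum is the restriction of $\Lambda$ to $\mathcal P_{r-1}$. Let $I(\Lambda)$ be the subspace of those $\ell$ for which $\Lambda_1=0$. We establish three facts.

*Fact 1. If $\Lambda\ne0$ vanishes on $\mathcal P_{r-1}$, then $\Pr[\ell\in I(\Lambda)]\le2^{-r}$.*

We may assume $\Lambda(x_1\cdots x_r)\ne0$. Fix the coefficients of $x_{r+1},\dots,x_d$ in $\ell$. For each $i\le r$, the equation $\Lambda(\ell\prod_{i'\le r,\,i'\ne i}x_{i'})=0$ allows at most one value for the coefficient of $x_i$. This proves Fact 1. In particular, any nonzero functional has a nonzero child with probability at least $1-2^{-r}$.

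*Fact 2. If $r\ge2$ and $\operatorname{rank}\Lambda\ge2$, both children are nonzero with probability at least $1/2$.*

It suffices to show that $I(\Lambda)$ has codimension at least two. If $1\in I(\Lambda)$, this follows from Fact 1. Otherwise, codimension one would give $I(\Lambda)=\{\ell:\ell(a)=0\}$ for some $a$. Then $\Lambda$ would vanish on all $P$ with $P(a)=0$, and its rank would be at most one.

*Fact 3. If $r\ge2j+1$, then $\operatorname{rank}\Lambda_0+\operatorname{rank}\Lambda_1\ge\min\{j,\operatorname{rank}\Lambda\}$ with probability at least $1-2^{-r}$.*

Suppose that some $\ell$ violates the inequality. Then $\Lambda$ agrees on $\mathcal P_{r-1}$ with a functional $\Lambda'$ on $\mathcal P_r$ of rank below $\min\{j,\operatorname{rank}\Lambda\}$. Fix $\Lambda'$ and put $\Theta=\Lambda-\Lambda'\ne0$. For every violating $\ell$, the child $\Theta_1$ has rank below $2j$ and vanishes on $\mathcal P_{r-2}$. Since $\mathcal P_{r-2}$ interpolates arbitrary values at $2j$ points, $\Theta_1=0$. Now apply Fact 1 to $\Theta$.

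Pass the given functional down the tree. Expose the levels one by one, stopping at the first level with at least $j$ nonzero nodes, or after $\lfloor e/2\rfloor$ steps. For large $e$, an exception to Fact 3 occurs with probability at most $je2^{-e/2}$.

As long as there is no exception, each nonzero node has a nonzero child, and the ranks on each level sum to at least $j$. Thus, before we stop, some node has rank at least two, and it splits with conditional probability at least $1/2$. Consequently we reach $j$ nonzero nodes with probability tending to one as $e\to\infty$, uniformly in $d$ and $\Lambda$.

By Fact 1, each of these nodes independently has a nonzero leaf below it with probability at least $\prod_{r\ge1}(1-2^{-r})>1/4$. Choose $j$ large, and then $e_0$. □

Fix $j,e$ from Lemma 3.2 with $\varepsilon=k^{-2}$ and $j^22^{-e}\le k^{-2}$. They do not depend on $d$. Label the leaf reached by $0$ with $(1,\dots,1)$, and label the other leaves with independent copies of $\varphi$. Let $\Omega$ be the finite probability space of labelled trees.

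Let $\Gamma_0$ be the multiplicative group of the functions $\varphi_I$ on $Z$. For $\xi\in\Gamma_0$ and $a\in\mathbb F_2^d$, define $\xi^a:\Omega\to\{\pm1\}$ by evaluating $\xi$ at the label of the leaf reached by $a$. Note that $\xi^0=1$. Let $\Gamma$ be the group generated by all $\xi^a$. For $z\in\Gamma$ and $a\ne0$, call
$$\mathcal C(z,a)=\{z\varphi_i^a:i\in[N]\}$$
a *clique*. Let $h^{\mathcal C}\in\mathbb R^\Gamma$ have the entry $h_i$ at $z\varphi_i^a$ and zeros outside the clique. By Lemma 3.1(ii),
$$\sum_{u\in\Gamma}h^{\mathcal C}_u\,u=0\quad\text{at every point of }\Omega.\tag{3}$$

**Lemma 3.3** *The following results hold, with constants independent of $d$.*

*(i) For at most four distinct nonzero points $a_i$, the equation $\prod_i\xi_i^{a_i}=1$ forces all $\xi_i=1$.*

*(ii) $\mathbb E\varphi_i^a\varphi_{i'}^a=-h_ih_{i'}+O(k^{-2})$ for $a\ne0$ and $i\ne i'$. Every other element $g\ne1$ of $\Gamma$ has mean $O(k^{-3/2})$.*

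*(iii) For every $r$ there is a $d$ such that each $r$-coloring of $\Gamma$ has a monochromatic clique.*

**Proof.** (i) Some tree sends $0$ and the points $a_i$ to distinct leaves. Give one of the leaves of the $a_i$ an arbitrary label, and give the others the label $(1,\dots,1)$.

(ii) Write $g=\prod_af(a)^a$ with $f(a)\in\Gamma_0$. Viewing $\Gamma_0$ as a vector space over $\mathbb F_2$, we obtain from $f$ a functional $\Lambda$ on $\mathcal P_e$. The value of $g$ is the product, over the leaves, of $\Lambda(\mathbf 1_{\rm leaf})$ evaluated at the label of that leaf. Thus $g$ depends only on $\Lambda$.

Every nontrivial element of $\Gamma_0$ has mean $O(1/k)$. Given the tree, the mean of $g$ is therefore $O(k^{-2})$ whenever two leaves not reached by $0$ carry nontrivial elements. If $\operatorname{rank}\Lambda\ge j$, this happens with probability at least $1-k^{-2}$.

Otherwise we may assume that $f$ is supported on fewer than $j$ points. If at least two of them are nonzero, the same conclusion holds, because these points and $0$ reach distinct leaves with probability at least $1-k^{-2}$. In the remaining case $g=\xi^a$ with $a\ne0$, and $\mathbb Eg=\mathbb E\xi+O(2^{-e})$. Now use Lemma 3.1(iii).

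(iii) Identify $\mathbb F_2^d$ with the subsets of $[d]$. At each point of $\Omega$, the function $a\mapsto\varphi_i^a$ has the form $(-1)^{P(a)}$ with $P\in\mathcal P_e$ and $P(0)=0$. Möbius inversion gives
$$\varphi_i^a=\prod_{J\subseteq a,\ 1\le|J|\le e}g_{i,J},\qquad g_{i,J}:=\prod_{a'\subseteq J}\varphi_i^{a'}\in\Gamma .$$
For each $J\subseteq[d]$ with $1\le|J|\le e$, select one tuple in $[d]^e$ whose set of entries is $J$. Assign $g_{i,J}$ to the pair consisting of this tuple and $i$, and assign $1$ to all other elements of $[d]^e\times[N]$.

Let $\pi(U)$ be the product of the elements assigned to the members of $U$. Then $\pi(a^e\times\{i\})=\varphi_i^a$. Color $U$ by the color of $\pi(U)$. Lemma 2.3 gives a monochromatic clique $\mathcal C(\pi(U),a)$. □

### 3.3 The Restricted Eigenvalues

Each element of $\Gamma$ lies in a huge number of cliques. Nevertheless, the restricted eigenvalues are almost those of one clique.

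**Lemma 3.4** *If $X\subseteq\Gamma$ and $|X|\le s$, the eigenvalues of $K=(\mathbb E\,uv)_{u,v\in X}$ lie in $[\sigma-O(k^{-1/2}),\,1+O(k^{-1/2})]$.*

**Proof.** Call $\{u,v\}$ an *edge* if $uv=\varphi_i^a\varphi_j^a$ for some $a\ne0$ and $i\ne j$. Lemmas 3.1(iii) and 3.3(i) exclude all nontrivial relations among four such products. This has three consequences.

- An edge lies in exactly two cliques, $\mathcal C(u\varphi_i^a,a)$ and $\mathcal C(u\varphi_j^a,a)$. They meet only in $u,v$. Hence any two cliques share at most two elements.
- The common neighbors of the ends of this edge are $u\varphi_i^a\varphi_l^a$ and $u\varphi_j^a\varphi_l^a$ with $l\ne i,j$. They lie in these two cliques.
- Two distinct nonadjacent elements have at most six common neighbors.

Call a clique *large* if it has at least $3\sqrt s$ elements in $X$. There are at most $\sqrt s$ large cliques, since $r=\lceil\sqrt s\rceil$ of them would cover at least $3r\sqrt s-r(r-1)>s$ elements of $X$. Put
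$$W=\sum_{\mathcal C\text{ large}}h_X^{\mathcal C}(h_X^{\mathcal C})^\top\succeq0 .$$
The Gram matrix of the vectors in this sum has diagonal entries at most $2\nu+O(k^{-1/2})$ and other entries $O(1/k)$. Hence $\|W\|\le2\nu+O(k^{-1/2})$.

It remains to prove $\|K-(I-W)\|=O(k^{-1/2})$. By Lemma 3.3(ii), this difference is a sum of four matrices:

1. a diagonal matrix with entries $O(k^{-1/2})$;
2. a matrix with entries $O(k^{-3/2})$;
3. a matrix with entries $O(1/k)$ on the at most $s$ edges lying in two large cliques;
4. a matrix with entries $O(1/k)$ on the edges lying in no large clique.

The first three have norm $O(k^{-1/2})$. Let $B$ be the adjacency matrix on $X$ of the edges in item 4. We show that $\|B\|=O(\sqrt s)$ by estimating $B^2$.

The diagonal entries of $B^2$ are at most $s$, and its entries at nonadjacent pairs are at most $6$. For an edge $\{u,v\}$, a common $B$-neighbor lies in a clique through $u,v$ that is not large. Thus $(B^2)_{uv}\le6\sqrt s$ if $B_{uv}=1$.

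Finally, suppose that $u=z\varphi_i^a$ and $v=z\varphi_j^a$ lie in a large clique $\mathcal C(z,a)$. Then $(B^2)_{uv}\le3\sqrt s$, and each common $B$-neighbor has the form $z\varphi_i^a\varphi_j^a\varphi_l^a$. For a fixed large clique, an element of $X$ serves in this way for at most six ordered pairs. All entries of this last kind therefore sum to at most $6s^{3/2}$, and they form a matrix of Frobenius norm at most $5s$.

Evaluating $B^2$ at a nonnegative unit Perron vector of $B$ gives
$$\|B\|^2\le s+6s+6\sqrt s\,\|B\|+5s.$$
Hence $\|B\|\le8\sqrt s$, and the fourth matrix also has norm $O(k^{-1/2})$. □

### 3.4 Failure of Every List

Weights can occupy arbitrarily many scales, whereas Lemma 3.3 allows only a fixed number of colors. The next lemma shows that only a few scales matter for a sign matrix with few rows.

**Lemma 3.5** *Let $A\in\{\pm1\}^{m\times n}$ be the measurement matrix, let $\mathrm w\ge0$, and let $Q,J$ be positive integers with $Q^J>(J+1)^m$. Then $[n]$ can be partitioned into at most $J$ windows and at most $JQ$ clusters with the following properties.*

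*(i) In a window, the largest weight is at most $2J$ times the smallest.*

*(ii) If $u\ne v$ lie in one cluster, then $\mathrm w$ recovers no vector $x$ with $x_u=1$ and $x_v=-1$.*

**Proof.** Start with $\tau_0=0$ and $D_0=\{0\}\subset\mathbb Z^m$. At step $j=0,1,\dots$, all unassigned indices have weight at least $\tau_j$. Those of weight at most $2J\tau_j$ form a window.

Scan the other unassigned indices in order of increasing weight, writing $A_u$ for column $u$. If $A_u+D_j$ meets $A_c+D_j$ for a center $c$ already chosen in this step, put $u$ in the cluster of one such $c$. Otherwise make $u$ the center of a new cluster. Stop when all indices are assigned or the $Q$th center is chosen. In the latter case, let $\tau_{j+1}$ be the weight of that center, and set $D_{j+1}=\bigcup_c(A_c+D_j)$.

By induction, $|D_j|=Q^j$, and each element of $D_j$ is a sum of $j$ columns of weight at most $\tau_j$. Such sums take at most $(j+1)^m$ values. Hence $D_J$ is never formed, and all indices are assigned within $J$ steps.

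If $u,v$ lie in one cluster of step $j$, then $A_u-A_v\in(D_j-D_j)-(D_j-D_j)$. Thus $A_u-A_v=Az$ with
$$\|z\|_{1,\mathrm w}\le4j\tau_j<\mathrm w_u+\mathrm w_v.$$
The vector $x-e_u+e_v+z$ has the same measurements as $x$ and a smaller weighted norm. □

We can now prove the upper bound in (1).

**Theorem 3.6** *For every $t\ge4/3$ there are $C,k_0$ such that the following holds for all $k\ge k_0$ and all $L\ge1$. There is a scalar multiple $\Phi$ of a sign matrix, with $m=\lceil6k^4\ln n\rceil$ rows and*
$$\delta_{tk}\le\delta_*+C/\sqrt k,$$
*such that for any $\mathrm w^1,\dots,\mathrm w^L\ge0$, some $k$-sparse vector is recovered by none of them.*

**Proof.** Choose an integer $J$ with $J>14Lk^4\ln(J+1)$. Put
$$\rho=\|h_T\|_1/\|h_S\|_1>1,\qquad F=1+\lceil\log_\rho(2J)\rceil,\qquad r=(JF+1)^L.$$
Take $\Gamma$ from Lemma 3.3(iii) for $r$ colors. Let $M$ be a large integer, chosen last, and let $n=M|\Gamma|$.

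The columns of $A$ are indexed by $\Gamma\times[M]$. To generate a row, draw $\omega\in\Omega$ and independent uniform signs $\epsilon_1,\dots,\epsilon_M$, and put $u(\omega)\epsilon_i$ in column $(u,i)$. Generate $m$ rows independently. By Hoeffding's inequality, with probability at least $1-2/n$ every entry of $A^\top A/m$ is within $k^{-2}$ of its mean. Fix such an $A$, and set $\Phi=\sqrt{(1+\delta_*)/m}\,A$.

The mean of $A^\top A/m$ is block diagonal, with one block for each copy of $\Gamma$. Lemma 3.4 therefore gives the RIC bound. By (3), each $h^{\mathcal C}$ in each copy belongs to $\mathcal N$.

Now let the $L$ weight vectors be given. The number $Q=\lceil n^{1/(2L)}\rceil$ satisfies $Q^J>(J+1)^m$. Apply Lemma 3.5 to each weight vector. Split each window into at most $F$ *classes*, in each of which the largest weight is at most $\rho$ times the smallest.

The *color* of a column records, for each weight vector, its class or the single symbol "clustered". Its *type* records the class or the particular cluster. There are at most $r$ colors and at most $(JF+JQ)^L$ types. The latter number is at most $\sqrt n$ times a constant independent of $M$.

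Call a column *rare* if its type has at most $N+1$ members. For large $M$ there are fewer than $M$ rare columns, so some copy of $\Gamma$ contains none. Choose a monochromatic clique $\mathcal C$ in this copy. Choose two columns $u,v\notin\mathcal C$ having the type of one member of $\mathcal C$. Identifying $\mathcal C$ with $[N]$, define the $k$-sparse vector
$$x=h^{\mathcal C}_T+e_u-e_v .$$

Consider any $\mathrm w$ in the list. If $\mathcal C$ is "clustered" for $\mathrm w$, then $u,v$ lie in one cluster, and Lemma 3.5(ii) applies. Otherwise $\mathcal C$ lies in one class, so $\|h_S^{\mathcal C}\|_{1,\mathrm w}\le\|h_T^{\mathcal C}\|_{1,\mathrm w}$. Then $x-h^{\mathcal C}$ has the same measurements as $x$ and no larger weighted norm. In both cases $\mathrm w$ fails to recover $x$. □

The number of rows can be reduced to $O(\varepsilon^{-2}k\log n)$ at the cost of adding $\varepsilon$ to $\delta_{tk}$. It suffices to multiply $\Phi$ on the left by a Gaussian matrix and to apply the subspace argument of [3] to the span of each $s$ columns. The null space only grows, so every list of length $L$ still fails.

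## 4 A Matching RIC Bound

In this section $t>1$ and $\delta_{tk}\le\delta:=\delta_*+c/\sqrt k$. The constant $c\in(0,1]$ is chosen at the end, and $k$ is large in terms of $t$ and $c$. Put
$$G=\frac{\Phi^\top\Phi}{1+\delta},\qquad\Psi=I-G,\qquad d_i=\Psi_{ii},\qquad\mu=\frac{2\delta}{1+\delta}=2\nu+O(c/\sqrt k).$$
Then $\Psi h=h$ for $h\in\mathcal N$, and
$$0\le\Psi[z]\le\mu\|z\|^2\quad\text{for all $s$-sparse }z.\tag{4}$$
In particular, $0\le d_i\le1$ and $|\Psi_{ij}|\le\sqrt{d_id_j}$.

### 4.1 The Rule for Choosing the Weights

Fix $\psi>0$, depending only on $t$, such that
$$\psi\le1/7,\qquad4\nu^2\le1-q\psi,\qquad(2q+1)\psi\le\nu.\tag{5}$$
Put $\gamma=3\psi/(16\nu)<1/2$ and $\eta=\sigma/72$.

Call an index $i$ *good* if $d_i\le\eta/(2\sqrt k)$. Form a graph on $[n]$ by joining distinct good indices $i,j$ when $|G_{ij}|\ge\eta/k$. Color $[n]$ greedily so that distinct indices at graph distance at most $k$ receive different colors. For each union $R$ of between one and $k$ color classes, include in the list the weight vector
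$$\mathrm w_i=\begin{cases}1-\gamma d_i,&i\in R,\\2-\gamma d_i,&i\notin R.\end{cases}\tag{6}$$

**Lemma 4.1** *The list has length at most $\exp(O(k^2\log k))$. Every connected component of the graph induced on any such $R$ has at most $k$ vertices.*

**Proof.** Suppose that $i$ has $r\ge s$ neighbors. Choose $s-1$ of them uniformly, and let $z$ have the entries $\operatorname{sign}(G_{ij})/\sqrt{s-1}$ at the chosen indices $j$. Since $G\succeq0$ has diagonal at most $1$, the correspondingly signed off-diagonal entries among the neighbors have average at least $-1/(r-1)$. Hence
$$2\ge\mathbb E\,G[e_i+z]\ge2-\frac{\eta}{\sqrt k}-\frac{s}{r-1}+\frac{2\eta\sqrt{s-1}}{k}.$$
This gives $r\le1+s\sqrt k/\eta$. All degrees are thus $O(k^{3/2})$, and the coloring uses at most $\exp(O(k\log k))$ colors. The bound on the length follows.

A connected set of $k+1$ vertices has $k+1$ different colors, so it cannot lie in $R$. □

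### 4.2 Recovery Analysis

We need to extend (4) to dense vectors with an error smaller than $\sqrt k$.

**Lemma 4.2** *(i) Let $0<\pi_i\le1$ on the support of $v$, with $\sum_i\pi_i\le s$. Then*
$$\Psi[v]+\sum_id_iv_i^2\Big(\frac{1+O(k^{-1/2})}{\pi_i}-1\Big)\ge0 .$$

*(ii) Let $x$ be supported on a disjoint union $H\cup S$. Suppose that $|x_j|=(\nu/q)\pi_j$ and $0<\pi_j\le1/2$ on $S$, and that $s-3\le|H|+\sum_S\pi_j\le s-2$. Then*
$$\Psi[x]+\sum_Sd_jx_j^2\Big(\frac1{\pi_j}-1\Big)\le\mu\Big(\|x_H\|^2+\sum_S\frac{x_j^2}{\pi_j}\Big)+O\Big(k^{1/3}+k^{-1/3}\sum_Sd_j|x_j|\Big).$$

**Proof.** (i) If $z$ has $r$ nonzero entries, then
$$\Psi[z]+\frac{(r-s)_+}{s-1}\sum_id_iz_i^2\ge0 .$$
For $r>s$ this follows by averaging (4) over the $s$-subsets of the support. Let $z_i$ independently equal $v_i/\pi_i$ with probability $\pi_i$, and $0$ otherwise. Take expectations and use $\mathbb E[(r-s)_+\mid z_i\ne0]\le1+\sqrt s$.

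(ii) Put $\alpha=k^{-1/3}$ and $r=s-|H|\ge2$. Select each $j\in S$ independently with probability $(1+\alpha)\pi_j$, and let $X$ be the number selected. If $X>r$, retain a uniform $r$-subset of the selected indices; otherwise retain all of them. Set $z_H=x_H$,
$$z_j=\frac{x_j\max\{1,X/r\}}{(1+\alpha)\pi_j}\quad\text{for retained }j,$$
and $z_j=0$ elsewhere. Then $z$ is $s$-sparse and $\mathbb Ez=x$. For distinct $i,j\in S$,
$$\mathbb Ez_j^2=\frac{x_j^2}{\pi_j}\cdot\frac{\mathbb E_j\max\{r,X\}}{(1+\alpha)r},\qquad\mathbb Ez_iz_j=x_ix_j\Big(1-\mathbb E_{ij}\frac{(X-r)_+}{r(X-1)}\Big),$$
where the subscripts mean conditioning on those indices being selected.

Under either conditioning, $X$ has mean $(1+\alpha)r+O(1)$ and variance at most $2r$. The inequality $(y-\alpha r)_+\le y^2/(4\alpha r)$ gives $\mathbb E(r-X)_+=O(1/\alpha)$. Hence $\mathbb E(X-r)_+=\alpha r+O(1/\alpha)$.

Since $\sum_Sx_j^2/\pi_j=O(r)$, replacing all $\mathbb Ez_j^2$ by $x_j^2/\pi_j$ costs $O(1/\alpha)$ in total. Let $D=\sum_Sd_j|x_j|=O(r)$. By Cauchy–Schwarz,
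$$\sum_{i,j\in S}|\Psi_{ij}x_ix_j|\le\|x_S\|_1D=O(rD).$$
Thus replacing all $\mathbb Ez_iz_j$ by $x_ix_j$ costs $O(\alpha D+1/\alpha)$. The claim follows from $\mathbb E\Psi[z]\le\mu\,\mathbb E\|z\|^2$. □

The next result says that a null vector violating (2) is concentrated on the good indices of $R$.

**Lemma 4.3** *Let $T\subseteq R$ with $|T|=k$, and let $0\ne h\in\mathcal N$ violate (2) for the weights (6). After rescaling $h$, the set $\operatorname{supp}(h)\setminus T$ splits into $B\cup S$ such that $|h_i|\ge1/(2q)$ on $B$, $|h_i|\le1/(2q)$ on $S$, $\|h_S\|_1\le k$, and*
$$V+\sum_id_i|h_i|+\|h_{R^c}\|_1=O(c\sqrt k),\qquad V:=\sum_{i\in T}(|h_i|-1)^2+\|h_B\|^2 .$$

**Proof.** Increase the scale of $h$ from zero, moving indices from $S$ to $B$ one at a time as their magnitudes reach $1/(2q)$. The quantity $k+|B|+q\|h_S\|_1$ starts at $k$ and has jumps of size $1/2$. It eventually exceeds $s$, because $h$ is not $s$-sparse. We can therefore arrange that
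$$s-3\le k+|B|+q\|h_S\|_1\le s-2.\tag{7}$$
In particular, $\|h_S\|_1\le k$. Put $H=T\cup B$, $D_I=\sum_{i\in I}d_i|h_i|$ and $D=D_{[n]}$. We will use
$$D_B\le2qV,\qquad\sum_Td_ih_i^2\le2D_T+V,\qquad\|h_H\|^2\le2k+2V.\tag{8}$$

Following [6], consider $x=h_H+\nu h_S$ and $v=x-2\nu h=\sigma h_H-\nu h_S$. Since $\Psi h=h$,
$$\Psi[x]-\Psi[v]=4\nu(1-\nu)\|h_H\|^2.\tag{9}$$
Apply Lemma 4.2(ii) to $x$ with $\pi_j=q|h_j|$. Apply Lemma 4.2(i) to $v$ with the probabilities $1-q\psi$ on $T$, $1$ on $B$, and $q(1+\psi)|h_j|$ on $S$. These sum to at most $s$ by (7). Writing $\mathcal E$ for terms of size $O(k^{1/3}+k^{-1/3}(V+D))$, we obtain
$$\Psi[x]\le\mu(\|h_H\|^2+\sigma\|h_S\|_1)-\sigma D_S+\nu^2\sum_Sd_jh_j^2+\mathcal E,$$
$$-\Psi[v]\le\frac{\sigma\nu^2\psi}{1-q\psi}\sum_Td_ih_i^2+\frac{\sigma D_S}{1+\psi}-\nu^2\sum_Sd_jh_j^2+\mathcal E.$$
Add these inequalities, substitute (9) and $\mu=2\nu+O(c/\sqrt k)$, and divide by $\sigma$. With (5) and (8), this gives
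$$2\nu(\|h_H\|^2-\|h_S\|_1)+\frac{7\psi}8D_S-\frac\psi4(2D_T+V)\le O(c\sqrt k)+\mathcal E.\tag{10}$$

By (7), $\|h_S\|_1=k-|B|/q+O(1)$. Also $|B|/q\le2\|h_B\|_1$. Therefore
$$\begin{aligned}\|h_H\|^2-\|h_S\|_1&\ge V+2(\|h_T\|_1-\|h_{T^c}\|_1)-O(1)\\&\ge V+2\gamma(D_T-D_B-D_S)+2\|h_{R^c}\|_1-O(1),\end{aligned}$$
where the second inequality uses the violation of (2). Since $4\nu\gamma=3\psi/4$, it follows from (5), (8) and (10) that
$$\nu V+\frac\psi4D_T+\frac\psi8D_S+4\nu\|h_{R^c}\|_1\le O(c\sqrt k)+\mathcal E.$$
Recall that $D\le D_T+D_S+2qV$. For large $k$, the term $k^{-1/3}(V+D)$ is absorbed by the left side, and $k^{1/3}\le c\sqrt k$. □

**Theorem 4.4** *For every $t>1$ there are $c>0$ and $k_0$ such that, for $k\ge k_0$, every matrix with $\delta_{tk}\le\delta_*+c/\sqrt k$ has a $k$-complete list of at most $\exp(O(k^2\log k))$ weight vectors with entries in $[1/2,2]$.*

**Proof.** We may assume $n>s$, since otherwise $\mathcal N=\{0\}$. Given $T$ with $|T|=k$, let $R$ be the union of the color classes meeting $T$. Suppose that (2) fails for the weights (6), and take $h$ as in Lemma 4.3. Write $h=h'+h''$, where $h'$ is the restriction of $h$ to the good indices of $R$. Then
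$$\|h''\|_1\le\|h_{R^c}\|_1+\frac{2\sqrt k}{\eta}\sum_id_i|h_i|=O(ck),\qquad\|h''\|^2\le V+O(\|h''\|_1)=O(ck).$$
Splitting $h''$ into blocks of $s$ entries in decreasing order of magnitude gives
$$G[h'']\le\big(\|h''\|+\|h''\|_1/\sqrt s\big)^2=O(ck).$$

On the other hand, $\|h_T\|\ge\sqrt k-\sqrt V$ and $\|h\|_1\le2k+\sqrt{kV}+2qV$. For small $c$ and large $k$ we thus have $\|h'\|^2\ge k/2$, $\|h'\|_1\le3k$ and $1-\mu\ge\sigma/2$. By Lemma 4.1, (4) applies to each component of $R$. Entries of $G$ between good indices in different components are smaller than $\eta/k$ in magnitude. Hence
$$G[h']\ge(1-\mu)\|h'\|^2-\frac\eta k\|h'\|_1^2\ge\frac{\sigma k}{8}.$$
But $\Phi h=0$ implies $G[h']=G[h'']$. This is a contradiction when $c$ is small enough in terms of $t$. □

## 5 Lists of Logarithmic Length

Once the length may depend on $n$, a constant gain is possible even with two-valued weights that ignore $\Phi$. The selection of the sets below follows the idea of color coding [1].

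**Theorem 5.1** *Let $t>1$, $k\ge1$ and $0\le\delta<(1+\delta_*)/(3-\delta_*)$. There are $\omega\in(0,1)$ and $C'$, depending only on $t,k,\delta$, with the following property. For every $n\ge2$, one list of at most $C'\log n$ vectors in $\{\omega,1\}^n$ is $k$-complete for all matrices with $n$ columns and $\delta_{tk}\le\delta$.*

**Proof.** Let $K$ be a large integer and $\omega=1/K$. We claim that each $T$ with $|T|\le k$ has a superset $U$ with $|U|\le k+2^kK^2$ such that
$$\|h_T\|_1<K\|h_{U\setminus T}\|_1+\|h_{U^c}\|_1,\qquad\forall\ 0\ne h\in\mathcal N.\tag{11}$$

Suppose not. Starting from $U=T$, repeatedly take a violator with $\|h_T\|_1=1$, and add to $U$ the at most $K$ indices outside $T$ with $|h_i|>1/K$. After $2^kK$ rounds, $K$ of the violators lie in a common closed orthant on $T$. Each coordinate outside $T$ exceeds $1/K$ in magnitude in at most one of them. Their average $g\in\mathcal N$ therefore satisfies
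$$\|g_T\|_1=1\ge\|g_{T^c}\|_1,\qquad\|g_{T^c}\|_\infty\le2/K.$$
The RIC bound gives $\|g_{T^c}\|_1\ge\sqrt{(1-\delta)/(2k)}$. After rescaling, $\|g_{T^c}\|_1=1\le\|g_T\|_1$ and $\|g_{T^c}\|_\infty=o(1)$ as $K\to\infty$, uniformly in $\Phi$.

Let $V_1,\dots,V_s$ independently equal $-\operatorname{sign}(g_j)e_j$ with probability $|g_j|$, $j\notin T$. Then $\mathbb E\Phi V_1=\Phi g_T$. Put
$$a=k\|\Phi g_T\|^2,\qquad b=\mathbb E\|\Phi V_1-\Phi g_T\|^2,\qquad t'=s/k\ge t.$$
The upper RIC inequality for $\sum_{i\le s}V_i$ gives $t'a+b\le1+\delta+o(1)$. The lower one for $\alpha\sqrt k\,g_T-\beta(s-k)^{-1/2}\sum_{i\le s-k}V_i$ gives
$$a\big(\alpha-\beta\sqrt{t'-1}\big)^2+b\beta^2\ge(1-\delta)(\alpha^2+\beta^2),\qquad\forall\ \alpha,\beta .$$
The form on the left has trace $\tau=t'a+b$ and determinant $ab\le\tau^2/(4t)$. Its least eigenvalue is therefore at most $\tau(1-\delta_*)/2$. Thus $2(1-\delta)\le(1+\delta+o(1))(1-\delta_*)$, which is false for large $K$. This proves (11).

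By (11), any weight vector in $\{\omega,1\}^n$ that equals $\omega$ on $T$ and $1$ on $U\setminus T$ satisfies (2). A uniformly random vector has this pattern with probability $2^{-|U|}$. There are only polynomially many pairs $(T,U)$ of the permitted sizes. By a union bound, some list of $C'\log n$ vectors realizes all these patterns. □

The bound in Theorem 5.1 exceeds $\delta_*$ for every $t>1$. For $t=2$ it is $0.7445\ldots$, against $\delta_*=0.7071\ldots$.

## 6 Conclusion

For $t\ge4/3$ and large $k$, lists of weights chosen from the measurement matrix, of any length independent of its size, relax the Cai–Zhang bound by exactly order $1/\sqrt k$. Hence a constant improvement of the kind obtained in [14] needs an additional assumption on the matrix, however the weights are designed.

Between $\delta_*+C/\sqrt k$ and $(1+\delta_*)/(3-\delta_*)$, the worst-case list length is unbounded in $n$ but at most logarithmic. Because our construction relies on Lemma 2.3, it gives no useful rate of growth. Determining this rate, and the best constants in (1), remains open.

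## References

[1] Alon N., Yuster R. & Zwick U. (1995) Color-Coding. *J. ACM*, **42**, 844–856.

[2] Barak B., Gopalan P., Håstad J., Meka R., Raghavendra P. & Steurer D. (2015) Making the Long Code Shorter. *SIAM J. Comput.*, **44**, 1287–1324.

[3] Baraniuk R., Davenport M., DeVore R. & Wakin M. (2008) A Simple Proof of the Restricted Isometry Property for Random Matrices. *Constr. Approx.*, **28**, 253–263.

[4] Bergelson V. & Leibman A. (1999) Set-Polynomials and Polynomial Extension of the Hales–Jewett Theorem. *Ann. of Math.*, **150**, 33–75.

[5] Bhattacharyya A., Kopparty S., Schoenebeck G., Sudan M. & Zuckerman D. (2010) Optimal Testing of Reed–Muller Codes. *Proc. IEEE FOCS*, 488–497.

[6] Cai T.T. & Zhang A. (2014) Sparse Representation of a Polytope and Recovery of Sparse Signals and Low-Rank Matrices. *IEEE Trans. Inform. Theory*, **60**, 122–132.

[7] Davies M.E. & Gribonval R. (2009) Restricted Isometry Constants Where $\ell^p$ Sparse Recovery Can Fail for $0<p\le1$. *IEEE Trans. Inform. Theory*, **55**, 2203–2214.

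[8] Kelner J., Koehler F., Meka R. & Rohatgi D. (2021) On the Power of Preconditioning in Sparse Linear Regression. arXiv:2106.09207.

[9] Kelner J., Koehler F., Meka R. & Rohatgi D. (2024) Lasso with Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps. arXiv:2402.15409.

[10] Khajehnejad M.A., Xu W., Avestimehr A.S. & Hassibi B. (2009) Weighted $\ell_1$ Minimization for Sparse Recovery with Prior Information. *Proc. IEEE ISIT*, 483–487.

[11] Tao T. & Vu V. (2006) Additive Combinatorics. Cambridge University Press.

[12] Traonmilin Y., Gribonval R. & Vaiter S. (2021) A Theory of Optimal Convex Regularization for Low-Dimensional Recovery. arXiv:2112.03540.

[13] Traonmilin Y. & Vaiter S. (2018) Optimality of 1-Norm Regularization among Weighted 1-Norms for Sparse Recovery: A Case Study on How to Find Optimal Regularizations. arXiv:1803.00773.

[14] Zhou S., Xiu N., Wang Y., Kong L. & Qi H.-D. (2016) A Null-Space-Based Weighted $\ell_1$ Minimization Approach to Compressed Sensing. *Inf. Inference*, **5**, 76–102.
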